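# Bounding Probability of Small Deviation under Four-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a sum of nonnegative random variables, each with mean at most one. Feige's inequality, and its fourth moment proof by He, Zhang and Zhang, bound $\text{Prob}\{S<\mathsf E[S]+\delta\}$ from below when the summands are mutually independent. We ask what remains if they are only 4-wise independent, which is all that a fourth moment calculation uses. Assuming neither boundedness nor finite variance, we prove that the probability is at least $\min\{\delta/2,1/6\}$ for every $\delta>0$. For $\delta\ge1/3$ the constant $1/6$ is best possible, and it remains so under 7-wise independence. For all $\delta$ below an absolute constant, the best bound is $\delta/(1+\delta)$, the same as under mutual independence. Near $\delta=1/5$ the best bound under 4-wise independence is strictly smaller than both of these values. The lower bounds come from dual solutions that are quartic in a truncated sum and linear in the part that was cut off.

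**Keywords:** small deviation, limited independence, fourth moment method, Feige's inequality.

**MSC subject classification:** 60E15, 60G50, 68W20.

## 1 Introduction

Random variables are *$k$-wise independent* if every subfamily of at most $k$ of them is mutually independent. For $\delta>0$ we study

$$c_k(\delta)=\inf\ \text{Prob}\{X_1+\cdots+X_n<\delta\},\tag{1.1}$$

where the infimum is over all $n$ and all $k$-wise independent $X_1,\dots,X_n$ with

$$\mathsf E[X_i]=0,\qquad X_i\ge-1.\tag{1.2}$$

Nonnegative variables with means at most one satisfy (1.2) after centering.

For mutually independent variables and $\delta=1$, He, Zhang and Zhang [7] obtained the lower bound $1/8$ from a fourth moment inequality. A fourth moment involves only four summands at a time. Their argument nevertheless needs mutual independence, because it passes to two-point distributions and then conditions on the absence of all large values. It is natural to ask how much the fourth moment approach can prove without these two steps, that is, to ask for the value of $c_4(\delta)$.

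### 1.1 Our results

Our first result, Theorem 3.3, is that

$$c_4(\delta)\ge\min\left\{\frac\delta2,\frac16\right\}\qquad\text{for all }\delta>0.\tag{1.3}$$

In particular, if $Y_1,\dots,Y_n$ are nonnegative, 4-wise independent and have mean one, then

$$\text{Prob}\left\{\sum_{i=1}^nY_i\ge n+\frac13\right\}\le\frac56 .$$

No moment beyond the first is assumed to exist.

We then determine the optimal bound at both ends of the range of $\delta$. Theorems 3.7 and 3.8 give

$$c_4(\delta)=c_5(\delta)=c_6(\delta)=c_7(\delta)=\frac16\qquad\text{for }\delta\ge\frac13,$$

and

$$c_k(\delta)=\frac{\delta}{1+\delta}\qquad\text{for }k\ge4\text{ and }0<\delta\le\delta_0 .$$

Here $\delta_0>0$ is an absolute constant that we do not compute. These formulas suggest that $c_4(\delta)=\min\{\delta/(1+\delta),1/6\}$ throughout. Proposition 3.9 shows that this is false near $\delta=1/5$. The exact value of $c_4(\delta)$ for $\delta_0<\delta<1/3$ remains open.

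The method is developed in Section 2. Since the moments of the sum may be infinite, a polynomial in the sum alone is of no use. We split the sum into a truncated part and an excess, and use a polynomial in both in which the excess appears linearly. The truncation level is chosen by a continuity argument. At that level the shift of the mean caused by truncation compensates for the excess, so unboundedness costs nothing in the constant $1/6$.

Section 4 gives applications to sampling with few random bits and to the distribution of weighted $q$-cuts in graphs without cycles of length three or four.

### 1.2 Related Literature

For mutually independent variables satisfying (1.2), Feige [3] proved the lower bound $\min\{\delta/(1+\delta),1/13\}$. At $\delta=1$ this was raised to $1/8$ in [7], to $7/50$ by Garnett [5], and, with the help of the Berry–Esseen theorem, to $0.1798$ by Guo *et al.* [6]. The optimal constant $1/e$ was obtained in 2026 by Fu *et al.* [4] and by Nie and Wei [11]. Ling [10] then proved Samuels' conjecture, which gives the optimal bound

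$$\min\left\{\frac{\delta}{1+\delta},\frac1e\right\}$$

for every $\delta>0$. All these theorems assume mutual independence, and we use none of them.

The closest work is that of Garnett [5]. His Theorem 1.3 states that 4-wise independent, mean zero variables with $|X_i|\le1$ satisfy

$$\text{Prob}\left\{\sum_iX_i<\frac13\right\}\ge\frac16 .\tag{1.4}$$

He also treats certain two-point variables under a sign condition on the third moment. He reports from his earlier work that $1/6$ is optimal in (1.4), so that four moments cannot give more than $1/6$ in Feige's problem. His Theorem 1.5 implies $c_3(\delta)=0$ for every $\delta$. For general unbounded variables he returns to mutual independence and loses a factor of about $e^{-4/25}$.

Inequality (1.3) removes the upper bound on the $X_i$ from (1.4) without changing either constant. It shows that the ceiling of $1/6$ is attained. To our knowledge, no positive lower bound on $c_4(\delta)$ has been published before.

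We borrow several tools. Duality for moment problems is classical; see Bertsimas and Popescu [2] and its use in [7]. When the excess is zero, our polynomial (2.2) reduces to one used in [5]. The centering in Lemma 2.2 is a one-sided version of Huber's location functional [8]. Our examples use the correspondence between $k$-wise independent bits and moment problems, as in Benjamini, Gurel-Gurevich and Peled [1] and Peled, Yadin and Yehudayoff [12].

## 2 The Dual Problem: Truncated Sum and Excess

Throughout this section $X_1,\dots,X_n$ are 4-wise independent and satisfy (1.2), $S=\sum_iX_i$, and $\delta>0$. With the marginals fixed, minimizing $\text{Prob}\{S<\delta\}$ is a linear problem in the joint distribution. Its dual is

$$\begin{array}{ll}\max&\mathsf E[F]\\ \text{s.t.}&F=\sum_{|I|\le4}F_I\big((X_i)_{i\in I}\big),\quad F\le\mathbf 1_{\{S<\delta\}},\end{array}\tag{2.1}$$

where the $F_I$ are integrable. We need only the obvious fact that $\text{Prob}\{S<\delta\}\ge\mathsf E[F]$ for every feasible $F$. Our feasible solution comes from the following polynomial.

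**Lemma 2.1.** *Let*

$$f(y,z)=-\frac1{32}(y-2)^2\,(y^2+3y+3z).\tag{2.2}$$

*Then $f(y,z)\le\mathbf 1_{\{y+z<0\}}$ for all $y\in\mathbb R$ and $z\ge0$.*

*Proof.* If $y+z\ge0$, the last factor is nonnegative, so $f(y,z)\le0$. In all cases $f(y,z)\le f(y,0)$, and

$$1-f(y,0)=\frac1{32}(y+2)^2(y^2-5y+8)\ge0.\qquad\square$$

Next we truncate the variables in a way that keeps them centered.

**Lemma 2.2.** *For each $\tau>0$ and each $i$, there is a unique $s_i\in[0,1]$ with $\mathsf E[\min\{X_i+s_i,\tau\}]=0$. It depends continuously on $\tau$.*

*Proof.* The function $(s,\tau)\mapsto\mathsf E[\min\{X_i+s,\tau\}]$ is continuous and nondecreasing in $s$. By (1.2) it is nonpositive at $s=0$ and nonnegative at $s=1$, so a zero exists.

If $s<s'$ were both zeros, then $\min\{X_i+s,\tau\}=\min\{X_i+s',\tau\}$ almost surely. This forces $X_i+s\ge\tau$ almost surely, and the expectation would equal $\tau>0$. Continuity in $\tau$ follows from uniqueness and the compactness of $[0,1]$. □

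For a given $\tau$, define

$$Z_i=\min\{X_i+s_i,\tau\},\qquad U_i=(X_i+s_i-\tau)^+,\qquad D_i=\mathsf E[Z_i^2],$$

$$A=\sum_iZ_i,\qquad U=\sum_iU_i,\qquad D=\sum_iD_i,\qquad\Delta=\delta+\sum_is_i,\qquad r=\tau-\Delta .$$

Then $-1\le Z_i\le\tau$, $\mathsf E[Z_i]=0$, $\mathsf E[U_i]=s_i$, and

$$S-\delta=(A-\Delta)+U.\tag{2.3}$$

By 4-wise independence,

$$\mathsf E[A^2]=D,\qquad\mathsf E[A^3]=\sum_i\mathsf E[Z_i^3],\qquad\mathsf E[A^4]=\sum_i\mathsf E[Z_i^4]+3\sum_{i\ne j}D_iD_j,\tag{2.4}$$

where $\sum_{i\ne j}$ runs over ordered pairs. Moreover, $Z_i=\tau$ whenever $U_i>0$. Hence for every real $b$,

$$\mathsf E[U(A-b)^2]=\sum_is_i\left((\tau-b)^2+D-D_i\right)\le(\Delta-\delta)\left((\tau-b)^2+D\right).\tag{2.5}$$

Thus the excess enters only through its mean.

When $r>0$ we take $r$ as the unit of length and write

$$\ell=\frac1r,\qquad m=\frac\Delta r,\qquad d=\frac\delta r,\qquad v=\frac D{r^2}.$$

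Note that $d=\delta\ell\le m$.

**Lemma 2.3.** *If $r>0$, then $\text{Prob}\{S<\delta\}\ge\Phi/32$, where*

$$\Phi=9m+8m^2-m^3-m^4+3d(1+v)+v\left[8-6m-6m^2-3v-\ell(1+4m+\ell)\right].\tag{2.6}$$

*Proof.* Let $Y=(A-\Delta)/r$. By Lemma 2.1 and (2.3), $F=f(Y,U/r)$ is feasible for (2.1). Expanding gives

$$32F=\left(-Y^4+Y^3+8Y^2-12Y\right)-3\,\frac Ur\,(Y-2)^2 .$$

Put $W_i=Z_i/r$, so that $Y=\sum_iW_i-m$. By (2.4), the expression in the first parentheses has expectation at least

$$12m+8m^2-m^3-m^4+(8-3m-6m^2)v-3v^2+\sum_i\mathsf E\left[(1+4m)W_i^3-W_i^4\right].$$

Since $-\ell\le W_i\le1+m$, we have $(W_i+\ell)(1+4m+\ell-W_i)\ge0$. Multiplying by $W_i^2$ gives

$$(1+4m)W_i^3-W_i^4\ge-\ell(1+4m+\ell)W_i^2 .$$

The last sum is therefore at least $-\ell(1+4m+\ell)v$. Finally, (2.5) with $b=\Delta+2r$ gives

$$\mathsf E\left[\frac Ur(Y-2)^2\right]\le(m-d)(1+v).$$

Combining these estimates yields $32\,\mathsf E[F]\ge\Phi$. □

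The level $\tau$ is still free. We use it to eliminate $v$ from (2.6).

**Lemma 2.4.** *There is a $\tau>0$ for which $r>0$ and*

$$v=\frac43-2\mu,\qquad\text{where }\mu=\max\{m,\ell/3\}.\tag{2.7}$$

*For this $\tau$ we have $0<\mu\le2/3$.*

*Proof.* Let $K=\max\{\Delta,1/3\}$. By Lemma 2.2 and bounded convergence, $K$, $r$ and $D$ are continuous in $\tau$, and $\Delta\le n+\delta$. Also $D\le n\tau$, because $\mathsf E[(Z_i+1)(\tau-Z_i)]\ge0$.

The function $r-3K/2$ is negative for $\tau<1/2$ and tends to infinity with $\tau$. Let $\tau_0$ be its largest zero. The function

$$\frac43r^2-2Kr-D$$

equals $-D\le0$ at $\tau_0$ and is positive for large $\tau$. It therefore vanishes at some $\tau\ge\tau_0$, where $r\ge3K/2>0$. Dividing by $r^2$ gives (2.7). The bound $\mu\le2/3$ follows from $v\ge0$. □

## 3 Small Deviation Bounds for Sums of Four-wise Independent Random Variables

In the next two lemmas we assume $0<\delta\le1/3$ and take $\tau$ from Lemma 2.4. They treat the two possible values of $\mu$.

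**Lemma 3.1.** *If $m\ge\ell/3$, then $\Phi\ge3+7\delta$.*

*Proof.* Here $v=4/3-2m$ and $m\le2/3$. Substituting in (2.6), we obtain

$$\Phi=\Psi(\ell)-(1-3\delta)\,\ell\,(1+v),$$

where

$$\Psi(x)=9m+8m^2-m^3-m^4+x+v\,(4-6m^2-4mx-x^2).$$

For fixed $m$, the function $\Psi$ is concave. At the ends of $[0,3m]$ its values are

$$\Psi(0)=\frac{16}3+m+(11-m)m^3,\qquad\Psi(3m)=\frac{16}3+m(2-7m)^2+(4-m)m^3 .$$

Hence $\Psi(\ell)\ge16/3$. Furthermore,

$$\ell(1+v)\le7m-6m^2\le\frac{49}{24}<\frac73 .$$

It follows that $\Phi\ge\frac{16}3-\frac73(1-3\delta)=3+7\delta$. □

**Lemma 3.2.** *If $m<\ell/3$, then $\Phi\ge2v+m/2$ and $\Phi\ge16\delta$.*

*Proof.* Here $\ell=3\mu$, $v=4/3-2\mu$ and $m<\mu\le2/3$. Let

$$a=v\,(4+3\mu-9\mu^2)=\frac{16}3-4\mu-18\mu^2+18\mu^3 .$$

Collecting powers of $m$ in (2.6) gives

$$\Phi=a+(1-4\mu+24\mu^2)\,m+(12\mu-m-m^2)\,m^2+(7-6\mu)\,d .$$

In the present range,

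$$4+3\mu-9\mu^2\ge2,\qquad1-4\mu+24\mu^2\ge\frac12,\qquad12\mu-m-m^2\ge10\mu,\qquad7-6\mu>0 .$$

This proves the first claim.

For the second, put $t=3\delta\in(0,1]$, so that $m\ge d=t\mu$. Using $a\ge0$ and $1/t\ge2-t$, we get

$$\frac\Phi t\ge(2-t)\,a+8\mu-10\mu^2+24\mu^3+10t\mu^3 .$$

The right side is affine in $t$. At $t=1$ it equals

$$\frac{16}3+\mu(2-7\mu)^2+3\mu^3\ge\frac{16}3 .$$

At $t=0$ it equals $\frac{32}3-46\mu^2+60\mu^3$. This is also at least $16/3$, because the arithmetic-geometric mean inequality gives

$$\frac{16}3+30\mu^3+30\mu^3\ge3\cdot4800^{1/3}\mu^2\ge48\mu^2 .$$

Therefore $\Phi\ge16t/3=16\delta$. □

We can now state our first main result.

**Theorem 3.3.** *Let $X_1,\dots,X_n$ be 4-wise independent, with $\mathsf E[X_i]=0$ and $X_i\ge-1$. Then for every $\delta>0$,*

$$\text{Prob}\left\{\sum_{i=1}^nX_i<\delta\right\}\ge\min\left\{\frac\delta2,\frac16\right\}.$$

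*Proof.* The probability is nondecreasing in $\delta$, so we may assume $\delta\le1/3$. Then $3+7\delta\ge16\delta$, and Lemmas 3.1 and 3.2 give $\Phi\ge16\delta$ in both cases. Now apply Lemma 2.3. □

Taking $X_i=(Y_i-\mathsf E[Y_i])/\beta$ and $\delta=1/3$ gives the form for nonnegative variables.

**Corollary 3.4.** *If $\beta>0$ and $Y_1,\dots,Y_n$ are nonnegative and 4-wise independent with $\mathsf E[Y_i]\le\beta$, then*

$$\text{Prob}\left\{\sum_iY_i<\sum_i\mathsf E[Y_i]+\frac\beta3\right\}\ge\frac16 .$$

We turn to primal solutions. They rest on a standard observation; see [1, 12].

**Lemma 3.5.** *Let $n\ge k$, and let $N$ take values in $\{0,\dots,n\}$ and have the same first $k$ moments as $\mathrm{Bin}(n,p)$. Then $N$ is distributed as a sum of $n$ $k$-wise independent Bernoulli variables with parameter $p$.*

*Proof.* Given $N$, choose a uniformly random $N$-element subset of $\{1,\dots,n\}$, and let $B_i$ indicate that it contains $i$. For $j\le k$ distinct indices,

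$$\mathsf E[B_{i_1}\cdots B_{i_j}]=\frac{\mathsf E[N(N-1)\cdots(N-j+1)]}{n(n-1)\cdots(n-j+1)}=p^j .$$

These expectations determine the joint law of any $k$ of the $B_i$. □

**Lemma 3.6.** *For every $\delta>0$, $c_7(\delta)\le1/6$.*

*Proof.* Fix $\epsilon\in(0,1)$. Let $\xi$ take the two values $3-\epsilon$ and $3+6/\epsilon$, with $\mathsf E[\xi]=3$. Its variance is $6$, so $\mathsf E[\xi^2]=15$. For each value $x$ of $\xi$, place mass $\text{Prob}\{\xi=x\}/(2x)$ at each of $\pm\sqrt x$. Place the remaining mass $1-\mathsf E[1/\xi]>0$ at zero.

This symmetric law has second, fourth and sixth moments $1$, $3$ and $15$. So its first seven moments are those of the standard normal law. Its mass on $(-\infty,0)$ is $\mathsf E[1/\xi]/2\le1/(6-2\epsilon)$.

Mix it, with weights $1-\epsilon$ and $\epsilon$, with the eight-point Gauss quadrature of the standard normal law. We obtain a finitely supported law $\nu$ with at least eight atoms, the same first seven moments, and

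$$\nu\big((-\infty,0)\big)\le\frac1{6-2\epsilon}+\epsilon .$$

Move each atom $x$ to the smallest point of the form $(2j-n)/\sqrt n$, $j\in\mathbb Z$, that is at least $x+\delta/\sqrt n$. For large $n$ these points are distinct and have $0\le j\le n$. Keep all the masses except eight. Choose those eight so that the moments of orders $0,\dots,7$ equal those of $(2\,\mathrm{Bin}(n,1/2)-n)/\sqrt n$.

This is a Vandermonde system. As $n\to\infty$, its nodes tend to distinct atoms of $\nu$, and the prescribed moments tend to those of $\nu$. Its solution therefore tends to the original masses, and is positive for large $n$.

Lemma 3.5 now gives 7-wise independent fair bits $B_i$ such that, with $X_i=2B_i-1$, the variable $S/\sqrt n$ has the modified law. The atoms of $\nu$ in $[0,\infty)$ have been moved to points where $S\ge\delta$. Letting $n\to\infty$ gives $c_7(\delta)\le\nu((-\infty,0))$, and letting $\epsilon\to0$ finishes the proof. □

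Since $c_k(\delta)$ is nondecreasing in $k$, Theorem 3.3 and Lemma 3.6 combine as follows.

**Theorem 3.7.** *If $4\le k\le7$ and $\delta\ge1/3$, then $c_k(\delta)=1/6$.*

For small $\delta$ the extremal example is different. It is a single variable equal to $-1$ with probability $\delta/(1+\delta)$ and to $\delta$ otherwise. Matching it requires a second dual solution, which we construct in the appendix.

**Theorem 3.8.** *There is an absolute constant $\delta_0>0$ such that $c_k(\delta)=\delta/(1+\delta)$ for all $k\ge4$ and $0<\delta\le\delta_0$.*

The two formulas meet at $\delta=1/5$, but neither is correct there. The example below has $|X_i|\le1$, so it also shows that $1/3$ cannot be lowered to $1/5$ in (1.4).

**Proposition 3.9.** *We have $c_4(1/5)\le0.16611$. Moreover, $c_4(\delta)<\min\{\delta/(1+\delta),1/6\}$ for all $\delta$ in a neighborhood of $1/5$.*

*Proof.* Let $p=(4+\delta)/(n+\delta)$, and let $X_i=(p-B_i)/(1-p)$ for Bernoulli variables $B_i$ with parameter $p$. Then (1.2) holds, and $S<\delta$ exactly when $N=\sum_iB_i>4$.

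There are unique real masses on $\{0,1,4,8,9\}$ that match the moments of orders $0,\dots,4$ of $\mathrm{Bin}(n,p)$. As $n\to\infty$ they tend to the masses with factorial moments $(4+\delta)^j$, $0\le j\le4$. These limits are continuous in $\delta$. At $\delta=1/5$ they are exactly

| $N$ | 0 | 1 | 4 | 8 | 9 |
|---|---|---|---|---|---|
| mass | 0.01195 | 0.14280 | 0.67914 | 0.15435 | 0.01176 |

Indeed, the factorial moments of this law are $1$, $4.2$, $17.64$, $74.088$ and $311.1696$.

All five masses are positive, so Lemma 3.5 applies for $\delta$ near $1/5$ and large $n$. The mass above $4$ is $0.16611<1/6$, and both claims follow. □

## 4 Applications

Upper bounds for a sample mean, with no control of the variance, are the use to which Feige [3] put his inequality. Corollary 3.4 gives such a bound from only four random field elements, whatever the sample size.

**Corollary 4.1.** *Let $\varphi$ be a nonnegative function on a finite field, with average $\bar\varphi>0$. Let $x_1,\dots,x_n$ be distinct field elements, and let $P$ be a uniformly random polynomial of degree at most three. Then*

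$$\text{Prob}\left\{\frac1n\sum_{i=1}^n\varphi(P(x_i))<\left(1+\frac1{3n}\right)\bar\varphi\right\}\ge\frac16 .$$

*Proof.* By Lagrange interpolation, the values $P(x_i)$ are uniform and 4-wise independent [9]. Apply Corollary 3.4 with $\beta=\bar\varphi$. □

Consequently, the smallest of $t$ independent estimates of this kind is below $(1+\frac1{3n})\bar\varphi$ with probability at least $1-(5/6)^t$.

Limited independence also arises without being designed. It is shown in [7] that more than 3% of the cuts of any weighted graph carry at least half of the total weight. For graphs without short cycles we obtain a related statement for any number of parts. The *cut weight* of a coloring of the vertices is the total weight of the edges whose ends receive different colors.

**Theorem 4.2.** *Let $G=(V,E)$ be a simple graph with no cycle of length three or four. Let its edge weights be nonnegative, with sum $W_{tot}$ and maximum $w_{\max}>0$. For every integer $q\ge2$, at least one sixth of the $q^{|V|}$ colorings of $V$ with $q$ colors have cut weight greater than*

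$$\left(1-\frac1q\right)W_{tot}-\frac{w_{\max}}{3q}.$$

*Proof.* Color the vertices independently and uniformly, and let $B_e$ indicate that the edge $e$ is monochromatic. Any $j\le4$ edges form a forest, so they are all monochromatic with probability $q^{-j}$. Hence the $B_e$ are 4-wise independent. The cut weight is $W_{tot}-\sum_ew_eB_e$. Apply Corollary 3.4 to $Y_e=w_eB_e$ with $\beta=w_{\max}/q$. □

The $B_e$ are not mutually independent once $G$ has a cycle. The bounded inequality (1.4) does apply, but gives an additive loss that is $q-1$ times as large.

## A Proof of Theorem 3.8

The one-variable example gives $c_k(\delta)\le\delta/(1+\delta)$. It remains to show that $\text{Prob}\{S<\delta\}\ge\delta/(1+\delta)$ for 4-wise independent variables satisfying (1.2), when $\delta$ is small. All constants implied by $O(\cdot)$ and all smallness requirements on $\delta$ below are absolute. In particular, they do not depend on $n$ or on the distributions.

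We may assume $\text{Prob}\{S<\delta\}<\delta<3/32$. Take $\tau$ from Lemma 2.4 and keep the notation of Section 2. By Lemma 2.3, $\Phi<32\delta<3$, which excludes the case of Lemma 3.1. Lemma 3.2 then gives $v<16\delta$ and $m<64\delta$, while (2.7) reads $v=4/3-2/(3r)$. Therefore

$$r=\tfrac12+O(\delta),\qquad\tau=\tfrac12+O(\delta),\qquad D=O(\delta),\qquad\Delta=O(\delta).\tag{A.1}$$

**Lemma A.1.** *Let $Q(t)=-t+\frac12t^2(1-t^2)$. For all $t\in\mathbb R$ and $z\ge0$,*

$$Q(t)-z\,(1-t/4)^2\le\mathbf 1_{\{t+z<0\}}.$$

*Proof.* Since $1-Q(t)=\frac12(t+1)^2(t^2-2t+2)\ge0$, the left side is at most one. If $t\ge0$, then $Q(t)\le0$. If $t<0$ and $z\ge-t$, the left side is at most

$$Q(t)+t(1-t/4)^2=\frac{t^3}{16}-\frac{t^4}2\le0.\qquad\square$$

Put $u=1+\Delta$, $T=(A-\Delta)/u$, and

$$F_0=Q(T)-\frac Uu\left(1-\frac T4\right)^2 .$$

By Lemma A.1 and (2.3), $F_0\le\mathbf 1_{\{S<\delta\}}$. We estimate its expectation in terms of the nonnegative quantities

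$$w=\sum_{i\ne j}D_iD_j,\qquad g_i=\mathsf E\left[(Z_i+1)(Z_i-D_i)^2\right],\qquad g=\sum_ig_i .$$

Here $w$ measures how the variance is spread over different summands, and $g_i$ measures how far $Z_i$ is from a two-point variable with lower value $-1$.

**Lemma A.2.** *Under (A.1), for small $\delta$,*

$$\mathsf E[F_0]\ge\frac\delta{1+\delta}-2w+\frac g{16}.$$

*Proof.* Let $H(z)=(z-\Delta)^2(z+1)(1+2\Delta-z)$. Then $Q(T)=-T+H(A)/(2u^4)$. The leading terms of $H$ are $-z^4+4\Delta z^3$, so (2.4) gives

$$\mathsf E[H(A)]=H(0)+\sum_i\big(\mathsf E[H(Z_i)]-H(0)\big)-3w.\tag{A.2}$$

Comparing leading terms, we can write

$$H(z)=P_i(z)+(z+1)(z-D_i)^2(1+4\Delta-2D_i-z),$$

where $P_i$ has degree at most two. By (A.1), the last factor is at least $1/4$ for $z\le\tau$.

The law with masses $D_i/(1+D_i)$ at $-1$ and $1/(1+D_i)$ at $D_i$ has the same mean and variance as $Z_i$. At these two points $P_i$ agrees with $H$, and $H(-1)=0$. Hence $\mathsf E[P_i(Z_i)]=h(D_i)$, where

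$$h(x)=(x-\Delta)^2(1+2\Delta-x).$$

It follows that $\mathsf E[H(Z_i)]\ge h(D_i)+g_i/4$.

Now $h(0)=H(0)$, the leading terms of $h$ are $-x^3+(1+4\Delta)x^2$, and $h(D)\ge0$ by (A.1). Therefore

$$h(0)+\sum_i\big(h(D_i)-h(0)\big)=h(D)+\Big(D^3-\sum_iD_i^3\Big)-(1+4\Delta)w\ge-(1+4\Delta)w .$$

With (A.2) this gives $\mathsf E[H(A)]\ge-4uw+g/4$. Since $1\le u^4\le2$,

$$\mathsf E[Q(T)]\ge\frac\Delta{1+\Delta}-2w+\frac g{16}.$$

For the other term of $F_0$, apply (2.5) with $b=\Delta+4u$. By (A.1),

$$\mathsf E\left[\frac Uu\Big(1-\frac T4\Big)^2\right]\le\left(\frac{49}{64}+O(\delta)\right)(\Delta-\delta)\le\frac{\Delta-\delta}{(1+\Delta)(1+\delta)}=\frac\Delta{1+\Delta}-\frac\delta{1+\delta}.$$

Subtracting proves the lemma. □

To recover the loss $2w$, note that when exactly two summands are near $-1$ and the rest are small, $F_0$ is about $Q(-2)=-4$, although the indicator equals one. We can therefore raise $F_0$ on this event.

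Fix an absolute constant $\epsilon\in(0,1/8)$ such that $Q(t)\le-7/2$ whenever $|t+2|\le4\epsilon$. Let $I_i=\mathbf 1_{\{Z_i\le-1+\epsilon\}}$ and $p_i=\mathsf E[I_i]$. For $i<j$, define

$$J_{ij}=I_iI_j\left[1-\sum_{l\ne i,j}(I_l+U_l)-\frac1{\epsilon^2}\Big(\sum_{l\ne i,j}Z_l\Big)^2\right].$$

Each term in the expansion of $J_{ij}$ involves at most four variables.

**Lemma A.3.** *Under (A.1), for small $\delta$, the function $F=F_0+\frac92\sum_{i<j}J_{ij}$ is feasible for (2.1).*

*Proof.* If no $J_{ij}$ is positive, then $F\le F_0\le\mathbf 1_{\{S<\delta\}}$.

Suppose that $J_{ij}>0$. Then $I_i=I_j=1$ and all other $I_l$ vanish, so all other pair terms vanish. Since $Z_i,Z_j<0<\tau$, we have $U_i=U_j=0$, and hence $U<1$. Also $|\sum_{l\ne i,j}Z_l|<\epsilon$, so $|A+2|\le3\epsilon$. By (2.3), $S-\delta<-1+3\epsilon<0$, so the indicator equals one.

Finally, $|T+2|\le3\epsilon+\Delta\le4\epsilon$. Thus $F_0\le Q(T)\le-7/2$, and $J_{ij}\le1$ gives $F\le1$. □

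*Proof of Theorem 3.8.* Chebyshev's inequality gives $p_l\le D_l/(1-\epsilon)^2\le2D_l$. By 4-wise independence and (A.1),

$$\mathsf E[J_{ij}]=p_ip_j\Big[1-\sum_{l\ne i,j}\big(p_l+s_l+D_l/\epsilon^2\big)\Big]\ge(1-O(\delta))\,p_ip_j .\tag{A.3}$$

Next we compare $p_i$ with $D_i$. On $\{I_i=1\}$ we have $(Z_i-D_i)^2\le(1+D_i)^2$, and on $\{I_i=0\}$ we have $Z_i+1>\epsilon$. Hence

$$D_i(1+D_i)=\mathsf E[(Z_i-D_i)^2]\le(1+D_i)^2p_i+\frac{g_i}\epsilon ,$$

which implies $(1+D)p_i\ge(D_i-g_i/\epsilon)^+$. For nonnegative $a,b,x,y$ one has $(a-x)^+(b-y)^+\ge ab-ay-bx$. Summing over ordered pairs, we get

$$(1+D)^2\sum_{i\ne j}p_ip_j\ge w-\frac{2Dg}\epsilon .\tag{A.4}$$

Lemmas A.2 and A.3, together with (A.1), (A.3) and (A.4), give

$$\text{Prob}\{S<\delta\}\ge\mathsf E[F]\ge\frac\delta{1+\delta}+\left(\frac94-2-O(\delta)\right)w+\left(\frac1{16}-O(\delta)\right)g .$$

Both coefficients are positive once $\delta$ is below an absolute constant $\delta_0$. Since $w,g\ge0$, the theorem follows. □
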